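# Binning Correlated Signals: Limits on Compression for Revenue Maximization

Claude

*Autonomous unpublished manuscript*

A seller who can condition a sale on a signal correlated with the bidder's valuation may earn far more than any posted price. Known bounds on the cost of computing and learning such mechanisms grow with the number of signal values, which suggests first merging the signal into a few bins. We study how far this can go for one item and one risk-neutral bidder with $n$ types, under Bayesian incentive compatibility and interim individual rationality. The binning may be randomized, but it may not depend on the bidder's report. In the worst case, retaining the optimal revenue takes $\Theta(\varphi^n/\sqrt n)$ bins, where $\varphi$ is the golden ratio, even if there are only two distinct valuations. With $b$ bins, for $n^2\le b\le 2^n$, the worst-case loss is a factor of $\Theta(\sqrt{n/\log b})$. For distributions that allow full surplus extraction, the corresponding answers are exactly $\lceil n/2\rceil$ bins (for $n\ge5$) and a factor of $\Theta(n/b)$ (for $2\le b\le n$). We also show that, under interim individual rationality, the worst-case ratio of Bayesian to ex-post incentive compatible revenue is exactly $n-1$ for $n\ge2$. This sharpens the lower bound $(n+1)/4$ of Albert, Conitzer, Lopomo, and Stone.

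*Key words:* mechanism design; correlated valuations; signal compression; hyperplane arrangements; random access codes

## 1. Introduction

When a market has few bidders, a seller cannot rely on competition for her revenue. She can still rely on information. Rival bids, market indices, and other verifiable data are often correlated with a bidder's valuation. Crémer and McLean (1985, 1988) showed that betting with the bidder on such an external signal can remove all of his information rent.

Albert, Conitzer, Lopomo, and Stone (2022) turn this observation into a procedure that works from samples. Their running time and sample bound are polynomial in the number of signal values, which is exponential in the number of rivals when the signal is a profile of bids. In their last experiment (Section 6.5, Figure 5c), they merge signal values into bins before estimating the distribution and solving for the mechanism. This helps considerably when samples are scarce.

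Their characterization of full surplus extraction makes the idea more attractive still, since it shows that even a binary signal can screen arbitrarily many types. If a few well-chosen bins always sufficed, the size of the signal space would cease to be an obstacle once those bins were found.

Our main result is that no such reduction exists in general, even for a seller who knows the distribution exactly. For a bidder with $n$ types, the worst-case number of bins needed to retain the optimal revenue is $\Theta(\varphi^n/\sqrt n)$, where $\varphi=(1+\sqrt5)/2$. Settling for an approximation does not remove the exponential. For $n^2\le b\le2^n$, the best binning with $b$ bins loses a factor of $\Theta(\sqrt{n/\log b})$ in the worst case, so every constant-factor guarantee requires $2^{\Omega(n)}$ bins.

We then have two further results. The first is that the two extraction conditions of Albert et al. behave very differently under binning, both from each other and from the general case. The first row of the following table is an easy observation. The other two are Theorems 1–4.

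| Instances with $n$ types | Bins needed to lose nothing | Factor lost with $b$ bins |
|---|---|---|
| Ex-post incentive compatible full extraction is possible | at most $2$ | $1$, for $b\ge2$ |
| Bayesian full extraction is possible | $\lceil n/2\rceil$, for $n\ge5$ | $\Theta(n/b)$, for $2\le b\le n$ |
| All instances | $\Theta(\varphi^n/\sqrt n)$ | $\Theta(\sqrt{n/\log b})$, for $n^2\le b\le2^n$ |

The second concerns Theorem 4 of Albert et al., which shows that requiring ex-post incentive compatibility can cost a factor of $(n+1)/4$. We prove that the exact worst case is $n-1$.

Our lower bounds allow the binning to be randomized and tailored to the true distribution. They therefore apply however the bins are learned. Our upper bounds are existence results for a known distribution.

### 1.1. Related Work

The closest work is Albert et al. (2022), whose model we use and whose results we cite by their numbers in the manuscript version. Their treatment of binning is experimental, and we know of no earlier worst-case bounds for it in this model. Their ex-post gap first appeared in Albert, Conitzer, and Lopomo (2016). Riordan and Sappington (1988) had already shown that a signal with few values can support the first-best outcome. These papers characterize what a given signal can achieve, whereas we choose the coarse signal from a rich one.

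Fu, Liaw, Lu, and Tang (2018) compare a concealed signal with a public one under ex-post individual rationality. Their Example 2 draws the signal from a hypercube and sells to a bidder who correctly names one coordinate. We borrow that selling rule in Section 5. What we add is a set of types that neutralizes unrestricted side bets, and a revenue bound that holds for every binning.

Coarse information has also been studied for bids (Blumrosen, Nisan, and Segal 2007), for monitoring under moral hazard (Li and Yang 2020), and for persuasion (Aybas and Turkel 2019). Sun and Zhang (2026) find that two or three signal outcomes suffice in a screening model where the seller designs an investigation of the buyer. In our model, four bins would suffice if the binning could depend on the report, with one random bit for the allocation and one for the payment. The difficulty is that a single binning has to serve all reports.

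Several of our tools are standard. We bound revenue by weighted sums of incentive constraints, as in the duality approach of Cai, Devanur, and Weinberg (2016). The generic cost vector in Section 4 is the device behind coherent tilings of zonotopes (Billera and Sturmfels 1992). The binning in Section 5 is a classical random access code (Ambainis et al. 2002).

### 1.2. Outline of Paper

Section 2 defines the model. Section 3 treats instances that allow full surplus extraction. Sections 4 and 5 treat arbitrary instances, first without loss and then approximately. Section 6 determines the cost of ex-post incentive compatibility, and Section 7 lists what remains open.

## 2. Preliminaries

A seller (she) has one item, which is worth nothing to her. The bidder (he) has a type $\theta\in\{1,\dots,n\}$. An *instance* gives each type a valuation $v_\theta>0$, a weight $f_\theta>0$, and a belief $\pi_\theta$. The belief is a distribution with full support on a finite signal set $\Omega$. Different types may share a valuation. The weights are proportional to the probabilities of the types, and since we only compare revenues, we do not normalize them.

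A *contract* is a pair $(p,x)$ of allocation probabilities $p\in[0,1]^\Omega$ and payments $x\in\mathbb R^\Omega$. It gives type $\theta$ the utility $\pi_\theta\cdot(v_\theta p-x)$. A *mechanism* assigns a contract $(p_\theta,x_\theta)$ to each type, and its revenue is $\sum_\theta f_\theta\,\pi_\theta\cdot x_\theta$.

**Definition 1 (Bayesian Mechanism).** A mechanism is *Bayesian* if each type weakly prefers his own contract to every other (IC) and obtains nonnegative utility from it (interim IR). The largest revenue of a Bayesian mechanism is denoted $\mathrm{OPT}$.

Any finite menu of contracts defines a Bayesian mechanism, by letting each type take a favorite contract or the null contract $(0,0)$.

**Definition 2 (Binning).** A *binning with $b$ bins* places signal $\omega$ in bin $s\in\{1,\dots,b\}$ with probability $g(s|\omega)$. It is *deterministic* if these probabilities are all $0$ or $1$. The *binned instance* has the bin as its signal, with unused bins discarded. The binning is *lossless* if the binned instance has the same optimal revenue. We write $\mathrm{OPT}_b$ for the supremum of the optimal revenue over binnings with at most $b$ bins.

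The bidder reports before seeing either the signal or the bin. A contract $(p',x')$ on bins therefore has the same expected allocation and payment, for every type, as its *lift*
$$p(\omega)=\sum_s g(s|\omega)p'(s),\qquad x(\omega)=\sum_s g(s|\omega)x'(s).\tag{1}$$
In particular, $\mathrm{OPT}_b\le\mathrm{OPT}$.

Splitting a type into two copies of half the weight does not change the optimal revenue under any binning, because both copies can be given whichever of their two contracts pays more. An example with fewer than $n$ types can thus be padded to exactly $n$.

Let $\Gamma$ be the matrix with rows $\pi_\theta$. The *payment space* $D=\{\Gamma x:x\in\mathbb R^\Omega\}\subseteq\mathbb R^n$ lists the vectors of expected payments that one contract can present to the $n$ types. It contains the all-ones vector $\mathbf 1$.

**Definition 3 (Extraction Conditions).** An instance satisfies the *linear condition* if $v\in D$. It satisfies the *full surplus extraction (FSE) condition* if for every $\theta$ there is $X^\theta\in D$ with $X^\theta\ge v$ and $X^\theta_\theta=v_\theta$.

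These restate the conditions in Theorems 2 and 3 of Albert et al. (2022). Earning the full surplus $\sum_\theta f_\theta v_\theta$ requires sure allocation and zero utility for every type, so it is possible exactly under the FSE condition. Linearly independent beliefs, the Crémer–McLean condition, imply the linear condition.

## 3. Binning When Full Surplus Extraction Is Possible

When the item is always allocated, only the payment space matters. Its behavior under binning is simple.

**Lemma 1.** *A binning with $b$ bins has a payment space $V$ with $\mathbf 1\in V\subseteq D$ and $\dim V\le b$. Conversely, every subspace $V$ with $\mathbf 1\in V\subseteq D$ is the payment space of a binning with $\dim V$ bins.*

*Proof.* The first claim follows from (1). For the second, take a basis $\mathbf 1,\Gamma x_1,\dots,\Gamma x_{b-1}$ of $V$. For small $\epsilon>0$, set $g(s|\omega)=1/b+\epsilon x_s(\omega)$ for $s<b$, and give the remaining probability to bin $b$. The columns of the binned belief matrix sum to $\mathbf 1$, and the first $b-1$ are $\mathbf 1/b+\epsilon\Gamma x_s$. They span $V$. □

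Under the linear condition we may take $V=\operatorname{span}(\mathbf 1,v)$, so two bins are lossless.

Randomization is needed for this. Suppose valuations are distinct, $\Omega=\{1,\dots,n\}$, and $\pi_\theta$ is the average of the uniform distribution and the point mass at $\theta$. The beliefs are linearly independent, but merging any two signals gives two types the same belief and rules out full extraction.

Under the FSE condition, even randomized binnings need linearly many bins.

**Theorem 1 (Lossless Binning under FSE).** *Let $n\ge5$. Every FSE instance with $n$ types has a lossless binning with at most $\lceil n/2\rceil$ bins. Some FSE instance with $n$ types and valuations in $\{1,2\}$ has no lossless binning with fewer.*

*Proof. Upper bound.* Let $r=\dim D$ and $k=n-r$. By Lemma 1, $r$ bins suffice. We show that $\max\{k,2\}+1$ bins also suffice. For $n\ge5$, the smaller of these two numbers is at most $\lceil n/2\rceil$.

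The polyhedron $P=\{X\in D:X\ge v\}$ contains no line. By the FSE condition, each of its $n$ constraints is tight somewhere, and hence at some vertex. Choose a minimal family of vertices $X^1,\dots,X^t$ such that each constraint is tight at one of them. Applying Lemma 1 to $\operatorname{span}(\mathbf 1,X^1,\dots,X^t)$ gives a lossless binning with at most $t+1$ bins.

By minimality, for each $i$ there is a constraint $\theta_i$ that is tight at $X^i$ and at no other member of the family. A vertex has at most $k$ slack constraints, so $t\le k+1$.

Suppose that $t=k+1\ge3$, and let $T=\{\theta_1,\dots,\theta_t\}$. The slack constraints at $X^i$ are then exactly $T\setminus\{\theta_i\}$. The remaining $r$ constraints determine $X^i$, so they are linearly independent on $D$. Hence the $r-1$ equations $X_\theta=v_\theta$, $\theta\notin T$, define a line in $D$. This line contains at least three distinct vertices of $P$, which is impossible. Thus $t\le\max\{k,2\}$.

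*Lower bound.* Let $r=\lceil n/2\rceil$. Let $A$ be the $(2r-1)\times r$ matrix whose rows are the linear forms
$$y_j\quad(j=1,\dots,r),\qquad \frac{\sum_{i\ne j}y_i-y_j/r}{r-1-1/r}\quad(j=1,\dots,r-1).$$
Each row sums to one. Create a type of weight one for each row. The type of row $y_r$ has valuation $2$, and all others have valuation $1$. A type's belief is $\eta$ times his row plus $1-\eta$ times the uniform distribution, where $\eta>0$ is small enough to make it positive. Then $\Gamma x=A(\eta x+(1-\eta)\bar x\mathbf 1)$, where $\bar x$ is the mean of the entries of $x$. Hence $D=A\mathbb R^r$.

After subtracting $\mathbf 1$, the FSE condition asks, for each type, for a vector $y$ with $Ay\ge v-\mathbf 1$ and equality in his row. The vector $e_r$ serves the first $r$ types, and $e_r+re_j$ serves the $j$th of the others. So the instance satisfies FSE.

Let $V$ be the payment space of a lossless binning, and let $Y=\{y:Ay\in V\}$. Then $Y$ contains $\mathbf 1$. For each $j<r$, it also contains a vector $y\ge0$ with $y_r\ge1$ and $\sum_{i\ne j}y_i=y_j/r$.

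Suppose that $c$ is orthogonal to $Y$ and $\|c\|_\infty=1$. Orthogonality to the latter vectors gives $|c_j|\le1/r$ for all $j<r$. Orthogonality to $\mathbf 1$ then gives $|c_r|\le(r-1)/r$, a contradiction. So $Y=\mathbb R^r$ and $\dim V=r$, and by Lemma 1 there are at least $r$ bins. □

With fewer bins, each bin is worth about one type in the worst case.

**Theorem 2 (Revenue with $b$ Bins under FSE).** *For $2\le b\le n$, let $\rho_{\mathrm{FSE}}(n,b)$ be the supremum of $\mathrm{OPT}/\mathrm{OPT}_b$ over FSE instances with $n$ types. Then*
$$\frac{n-2\lceil b\log_2(2n)\rceil}{b}\le\rho_{\mathrm{FSE}}(n,b)\le\frac nb.$$
*If $b\le(n-3)/2$, then also $\rho_{\mathrm{FSE}}(n,b)\ge n/(2b)$.*

The ratio is therefore $\Theta(n/b)$ throughout this range, and it is $(1-o(1))n/b$ when $b=o(n/\log n)$.

For the lower bounds we place beliefs just outside different facets of a polytope. A bet that singles out one of these beliefs must have a gradient close to the normal of its facet. A binning with $b$ bins can retain only $b-1$ such directions.

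**Lemma 2.** *Let $d\ge2$, and let $Q\subset\mathbb R^d$ be a full-dimensional polytope with $h$ vertices. Suppose that among its facets there are $m\ge b$ such that any $b$ of their normals are linearly independent. For every $\epsilon>0$, there is an FSE instance with $h+m+1$ types, $\mathrm{OPT}\ge m+1$, and $\mathrm{OPT}_b\le b+\epsilon$.*

We prove Lemma 2 in the Appendix.

*Proof of Theorem 2.* For the upper bound, select the $b$ types with the largest $f_\theta v_\theta$, and let $\theta^*$ have the highest valuation among them. By Lemma 1, $b$ bins can retain $\mathbf 1$ and the vectors $X^\theta$ of the other $b-1$ selected types. Offer the item with certainty against each of these payment vectors, and against $v_{\theta^*}\mathbf 1$. No selected type obtains positive utility from any offer, and each can be assigned an offer that charges his valuation. All expected payments are nonnegative, so the revenue is at least $(b/n)\mathrm{OPT}$.

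For the bound $n/(2b)$, apply Lemma 2 to a simplex of dimension $d=\lfloor(n-3)/2\rfloor\ge b$, with $h=m=d+1$. The instance has at most $n$ types, and $m+1\ge n/2$.

For the remaining bound, let $d=\lceil b\log_2(2n)\rceil$ and $m=n-2d-1$. If $m<b$, the bound is at most one and there is nothing to prove. Otherwise take the cross-polytope in $\mathbb R^d$, which has $2d$ vertices and has every sign vector as a facet normal. Choose $m$ sign vectors greedily, each outside every span of at most $b-1$ earlier ones. It suffices to avoid $n^{b-1}$ spans, each of which contains at most $2^{b-1}$ sign vectors. Since $(2n)^{b-1}<2^d$, a choice always exists, and Lemma 2 applies. □

## 4. Lossless Binning for Arbitrary Distributions

Without full extraction, the seller also uses the signal to decide whether to allocate. Payments can be scaled up to compensate for a noisy binning, but allocation probabilities cannot. This raises the number of bins from linear to exponential.

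Let
$$M_n=\max_{0\le k\le n/2}\binom{n-k}{k}.$$
By Stirling's formula, the maximum occurs at $k=\frac{5-\sqrt5}{10}n+O(1)$, and $M_n=\Theta(\varphi^n/\sqrt n)$.

**Theorem 3 (Lossless Binning).** *Let $n\ge3$.*

1. *Every instance with $n$ types has a deterministic lossless binning with at most $6M_n+n^2$ bins.*
2. *For some instance with $n$ types and valuations in $\{1,2\}$, every lossless binning, randomized or not, has at least $2M_{n-3}$ bins.*

*Hence the worst-case number of bins is $\Theta(\varphi^n/\sqrt n)$.*

The golden ratio comes from a trade-off. If the beliefs have rank $r$, then at least $r$ types have extreme beliefs, and these types can be screened by payments alone. Each of the others needs the signal space to be cut by one hyperplane. A larger rank therefore gives more dimensions but fewer hyperplanes.

We use two classical counts.

- Any $m$ affine hyperplanes cut $\mathbb R^r$ into at most $\sum_{k\le r}\binom mk$ open regions (Matoušek 2002, Section 6.1).
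- If $m\ge d$ hyperplanes pass through the origin of $\mathbb R^d$, and any $d$ of their normals are linearly independent, then they form exactly $2\sum_{k<d}\binom{m-1}k$ open regions (Cover 1965).

*Proof of part 1.* Let $r=\operatorname{rank}\Gamma$, and start from an optimal mechanism.

Call a type *extreme* if his belief is a vertex of the convex hull of all beliefs. The hull has dimension $r-1$, so at most $n-r$ types are not extreme.

For an extreme type $\theta$, there is $z\in\mathbb R^\Omega$ with $\pi_\theta\cdot z=0$ and with $\pi_{\theta'}\cdot z>0$ whenever $\pi_{\theta'}\ne\pi_\theta$. Replace $p_\theta$ by the constant $\pi_\theta\cdot p_\theta$, and add a large multiple of $z$ to $x_\theta$. Types with belief $\pi_\theta$ see no change, and all other types obtain negative utility from the new contract. We may thus assume that extreme types have constant allocations.

Next choose a strictly positive $c\in\mathbb R^\Omega$ that agrees with no vector of the row space of $\Gamma$ in more than $r$ coordinates. Such a vector exists because each set of $r+1$ coordinates excludes only a proper subspace.

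For each non-extreme $\theta$, replace $p_\theta$ by a minimizer of $c\cdot p$ over
$$\{p\in[0,1]^\Omega:\Gamma p=\Gamma p_\theta\}.$$
This changes no utility and no payment. By linear programming duality, there is a vector $\psi_\theta$ in the row space such that the new $p_\theta$ minimizes $(c-\psi_\theta)\cdot p$ over the whole cube. Therefore
$$p_\theta(\omega)=1\ \text{ if }\psi_\theta(\omega)>c(\omega),\qquad p_\theta(\omega)=0\ \text{ if }\psi_\theta(\omega)<c(\omega).$$
Call $\omega$ *exceptional* if $\psi_\theta(\omega)=c(\omega)$ for some non-extreme $\theta$. There are at most $r(n-r)$ exceptional signals.

Fix a basis of the row space, and write $\psi_\theta(\omega)=\langle a_\theta,\gamma_\omega\rangle$ with $a_\theta,\gamma_\omega\in\mathbb R^r$. At a non-exceptional signal, all allocations are determined by the region that contains $\gamma_\omega/c(\omega)$ in the arrangement of the at most $n-r$ hyperplanes $\langle a_\theta,\cdot\rangle=1$.

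Give each exceptional signal its own bin. Do the same for $r$ signals whose columns of $\Gamma$ span $D$. Group the remaining signals by region. Every allocation is now a function of the bin, and every vector $\Gamma x_\theta$ can be reproduced by payments on the $r$ spanning signals. The binning is therefore lossless. Its number of bins is at most
$$\sum_{k=0}^r\binom{n-r}k+r(n-r+1)\le\sum_{k=0}^rM_{n-r+k}+n^2.$$
The sequence $M_j$ is nondecreasing, and $M_{j+3}\ge2M_j$ because $\binom{a+2}{k+1}\ge2\binom ak$. So the last sum is at most $6M_n$. □

*Proof of part 2.* Choose $k$ with $\binom{n-3-k}k=M_{n-3}$, and put $d=k+1$ and $m=n-2-k$. Then $m\ge d$ and $m+d+1=n$. Choose strictly positive probability vectors $a_1,\dots,a_m\in\mathbb R^d$, any $d$ of which are linearly independent.

Let $\Omega\subset(-1,1)^d$ contain one point from each region of the hyperplanes $\langle a_i,\cdot\rangle=0$, chosen so that $\Omega=-\Omega$. Then
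$$|\Omega|\ge2\binom{m-1}{d-1}=2M_{n-3}.$$
Let $\mu$ be uniform on $\Omega$. For $\|a\|_1\le1$, the formula $\pi^a(\omega)=\mu(\omega)(1+\langle a,\omega\rangle)$ defines a belief with full support. The types are as follows.

| Type | Valuation | Belief | Weight |
|---|---|---|---|
| top | $2$ | $\mu$ | $m$ |
| inner $i=1,\dots,m$ | $1$ | $\pi_i=\pi^{a_i/2}$ | $1$ |
| anchor $j=1,\dots,d$ | $1$ | $\pi^{e_j}$ | $\sum_i a_{ij}$ |

The anchors have total weight $m$, and $2\pi_i=\mu+\sum_ja_{ij}\pi^{e_j}$.

Consider any Bayesian mechanism. Let $u_0$ be the utility of the top type and $u_j$ that of anchor $j$. Their IC constraints toward inner type $i$, followed by IR for $i$, give
$$u_0+\sum_ja_{ij}u_j\ \ge\ \mu\cdot p_i+2\pi_i\cdot(p_i-x_i)\ \ge\ \mu\cdot p_i.$$
Summing over $i$ shows that the weighted total utility is at least $\sum_i\mu\cdot p_i$. Revenue equals welfare minus this total, so it is at most
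$$3m+\sum_i(\pi_i-\mu)\cdot p_i=3m+\frac12\sum_i\sum_\omega\mu(\omega)\langle a_i,\omega\rangle p_i(\omega).\tag{2}$$
The right side has a unique maximizer, in which $p_i$ is the indicator $p_i^*$ of $\langle a_i,\omega\rangle>0$.

We show that this maximum is attained. The set $\Omega$ meets every open orthant in the coordinates $\langle a_1,\cdot\rangle,\dots,\langle a_d,\cdot\rangle$, so it spans $\mathbb R^d$. Thus $\Sigma=\mathbb E_\mu[\omega\omega^\top]$ is invertible. The payment rule $x^\circ(\omega)=2-\mathbf 1^\top\Sigma^{-1}\omega$ satisfies $\pi^a\cdot x^\circ=2-\mathbf 1^\top a$.

Give inner type $i$ the contract $(p_i^*,p_i^*)$, give the anchors $(1,x^\circ)$, and give the top type $(1,3/2)$. Each type of valuation $1$ obtains zero from his own contract and at most zero from the others. The top type obtains $1/2$ from his own contract, $\mu\cdot p_i^*=1/2$ from each inner contract, and zero from the anchors' contract. The mechanism is Bayesian. Its revenue is $5m/2+\sum_i\pi_i\cdot p_i^*$, which equals the maximum of (2).

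It follows that every optimal mechanism has $p_i=p_i^*$ for all $i$. This includes the lift of an optimal mechanism for a lossless binning. Since $p_i^*$ takes only the values $0$ and $1$, equation (1) forces $p_i'(s)=p_i^*(\omega)$ whenever $g(s|\omega)>0$. Distinct signals have distinct vectors $(p_i^*(\omega))_{i\le m}$, so no two signals can share a bin. The binning has at least $|\Omega|$ bins. □

## 5. Approximating the Optimal Revenue with Few Bins

Theorem 3 concerns exact optimality, so it leaves room for a small binning that loses very little. We now rule this out. Let $\rho(n,b,H)$ be the supremum of $\mathrm{OPT}/\mathrm{OPT}_b$ over instances with $n$ types and valuations in $[1,H]$.

**Theorem 4 (Revenue with $b$ Bins).** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$ and $H\ge1$.*

1. *If $b\ge2$, then $\rho(n,b,H)\ge c\min\{1+\ln H,\ \sqrt{n/\ln b}\}$.*
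2. *If $8n\le b\le2^n$, then $\rho(n,b,H)\le C\min\{1+\ln H,\ \sqrt{n/\ln(b/n)}\}$.*

The bounds agree up to a constant factor when $n^2\le b\le2^n$. Since a posted price already achieves the factor $1+\ln H$, part 1 says that up to $\exp(n/(1+\ln H)^2)$ bins improve on the guarantee of a posted price by only a constant factor. We defer the proof until both constructions are in place.

### 5.1. A Signal That Resists Compression

In the following example, each main type has private information about a different coordinate of the signal. Anchor types prevent the seller from exploiting that information through bets.

**Example 1.** Fix integers $L,m\ge1$ and put $N=Lm$. There are $N$ *main* types, arranged in $m$ chains with levels $1,\dots,L$. The signal $\omega\in\{-1,1\}^N$ has one coordinate for each main type. Let $\mu$ be the uniform distribution. Main type $\theta$ has the belief
$$\pi_\theta(\omega)=\mu(\omega)(1+\omega_\theta/2).$$

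Within a chain, index the main types by level. Type $\ell$ has valuation $v_\ell=8^{\ell-1}$. His weight is $1/v_\ell$ if $\ell<L$ and $2/v_L$ if $\ell=L$. For each $\ell<L$, the chain also has an *anchor* with valuation $1$, weight $6/v_{\ell+1}$, and belief $(4\pi_\ell-\pi_{\ell+1})/3$. This belief is at least $\mu/6$ at every signal.

**Lemma 3.** *In Example 1, $\mathrm{OPT}\ge N/4$ and $\mathrm{OPT}_b\le3m+\sqrt{2N\ln b}$.*

*Proof.* For the first bound we use the selling rule of Fu et al. (2018). For each main type $\theta$, offer a contract that sells at price $v_\theta/3$ if $\omega_\theta=1$, and otherwise does nothing. Type $\theta$ obtains $v_\theta/2$ from his own contract and less from every other. He pays $v_\theta/4$ in expectation. No payment is negative, so $\mathrm{OPT}\ge N/4$.

For the second bound, fix a binning and the lift of a Bayesian mechanism for it. Consider one chain. Write $q_\ell=\pi_\ell\cdot p_\ell$ and $y_\ell=\pi_\ell\cdot x_\ell$, and let $u_\ell$ be the utility of anchor $\ell$. That anchor could take the contract of main type $\ell$, so
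$$\pi_{\ell+1}\cdot x_\ell\le4y_\ell+3u_\ell.$$
The IC constraint of main type $\ell+1$ then gives
$$v_{\ell+1}q_{\ell+1}-y_{\ell+1}\ \ge\ v_{\ell+1}\,\pi_{\ell+1}\cdot p_\ell-4y_\ell-3u_\ell.$$
Multiplying by $2/v_{\ell+1}$ and rearranging,
$$\frac{2y_{\ell+1}}{v_{\ell+1}}-\frac{y_\ell}{v_\ell}-\frac{6u_\ell}{v_{\ell+1}}\ \le\ 2(q_{\ell+1}-q_\ell)+2(\pi_\ell-\pi_{\ell+1})\cdot p_\ell.$$

Sum over $\ell<L$ and add the IR constraint $2y_1/v_1\le2q_1$. The left side becomes the revenue from the main types minus the weighted utility of the anchors. Anchor $\ell$ pays at most $1-u_\ell$, and the anchors' weights sum to less than one. Hence the revenue from the chain is at most
$$3+2\sum_{\ell<L}(\pi_\ell-\pi_{\ell+1})\cdot p_\ell.\tag{3}$$

For each main type, put $\beta_\theta=\sum_s|\mathbb E_\mu[\omega_\theta\, g(s|\omega)]|$. Every lifted allocation $p$ satisfies
$$|(\pi_\theta-\mu)\cdot p|=\frac12\Big|\sum_s\big(p'(s)-\tfrac12\big)\mathbb E_\mu[\omega_\theta\, g(s|\omega)]\Big|\le\frac{\beta_\theta}4.$$
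Each belief occurs at most twice in (3). The revenue from all chains is therefore at most $3m+\sum_\theta\beta_\theta$.

Let $\sigma_s\in\{-1,1\}^N$ record the signs of the numbers $\mathbb E_\mu[\omega_\theta\, g(s|\omega)]$. For every $\lambda>0$, Jensen's inequality gives
$$\sum_\theta\beta_\theta=\mathbb E_\mu\sum_sg(s|\omega)\langle\sigma_s,\omega\rangle\le\mathbb E_\mu\max_s\langle\sigma_s,\omega\rangle\le\frac1\lambda\ln\sum_s\mathbb E_\mu e^{\lambda\langle\sigma_s,\omega\rangle}\le\frac{\ln b}\lambda+\frac{\lambda N}2.$$
The infimum over $\lambda$ is $\sqrt{2N\ln b}$. □

### 5.2. A Matching Binning

A small binning cannot preserve all $n$ allocation rules. It can, however, shrink all of them toward $1/2$ by the same factor, and this preserves incentives. The following lemma gives the factor.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. If $4N\le b\le2^N$, then some set $Z\subseteq\{-1,1\}^N$ of at most $b$ points has a convex hull containing $[-\alpha,\alpha]^N$, where $\alpha=c_0\sqrt{\ln(b/N)/N}$.*

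Inclusions of this kind are known for random sign polytopes (Giannopoulos and Hartzoulaki 2002, Litvak et al. 2005). The Appendix gives a short proof of the form we need.

*Proof of Theorem 4.* For part 1, use Example 1 with
$$L=\min\{1+\lfloor\log_8H\rfloor,\ \lfloor n/2\rfloor\},\qquad m=\lfloor n/(2L)\rfloor.$$
There are at most $n$ types, all valuations lie in $[1,H]$, and $N\ge n/4$. By Lemma 3,
$$\frac{\mathrm{OPT}_b}{\mathrm{OPT}}\le\frac{12}L+8\sqrt{\frac{2\ln b}n}.$$
The claim follows because $L\ge\min\{(1+\ln H)/4,\ n/3\}$.

For part 2, let $R$ be the revenue of the best posted price, which needs no signal. The total weight is at most $R$, and the types with valuation at least $t$ have weight at most $R/t$. Integrating over $t\in[0,H]$ bounds the surplus by $(1+\ln H)R$. This gives the first term of the minimum.

For the second term, take an optimal mechanism, and choose $\Lambda>0$ with $|x_\theta(\omega)|\le\Lambda$ for all $\theta$ and $\omega$. Define
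$$y(\omega)=\big(2p_1(\omega)-1,\dots,2p_n(\omega)-1,\ x_1(\omega)/\Lambda,\dots,x_n(\omega)/\Lambda\big)\in[-1,1]^{2n}.$$
Apply Lemma 4 with $N=2n$, and use the points of $Z$ as bins. Choose $g(\cdot|\omega)$ to have mean $\alpha y(\omega)$. For $z\in Z$, set
$$p'_\theta(z)=(1+z_\theta)/2,\qquad x'_\theta(z)=\Lambda z_{n+\theta}.$$
The lift of this contract is $(\alpha p_\theta+(1-\alpha)/2,\ \alpha x_\theta)$.

For type $\theta$, the utility of every report is thus multiplied by $\alpha$ and then increased by the same amount $(1-\alpha)v_\theta/2\ge0$. The new mechanism is Bayesian and earns $\alpha\,\mathrm{OPT}$. Finally, $\ln(b/(2n))\ge\frac23\ln(b/n)$ when $b\ge8n$. □

### 5.3. Robust Mechanisms

The beliefs in Example 1 are linearly dependent. A generic perturbation makes them independent, after which two bins extract the full surplus by means of very large bets. This does not help a seller who needs a guarantee over a set of possible beliefs.

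Following Albert et al. (2022, Definition 16), give each type such a set. Call a mechanism *robust* if each type's IC and IR constraints hold for all beliefs in his set.

**Corollary 1.** *In Example 1 with $L\ge2$, give each type any set of beliefs that contains his stated belief and lies within total variation distance $1/16$ of it. Some robust mechanism earns at least $N/9$ for every choice of beliefs from these sets. No robust mechanism that uses $b$ bins guarantees more than $3m+\sqrt{2N\ln b}$ over the sets.*

*Proof.* A robust mechanism is Bayesian at the stated beliefs, so Lemma 3 gives the second claim.

For the first, sell to each main type $\theta$ above level one at price $v_\theta/6$ when $\omega_\theta=1$, and give all other types the null contract. All prices exceed $1$, so those other types never gain by deviating. A served type obtains at least $\frac{11}{16}\cdot\frac56v_\theta=\frac{55}{96}v_\theta$ from his own contract, and at most $\frac9{16}v_\theta=\frac{54}{96}v_\theta$ from another. He pays at least $\frac{11}{96}v_\theta$ in expectation. The served types have $\sum f_\theta v_\theta=N$, and $11/96>1/9$. □

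In the other direction, the binning of Section 5.2 depends only on the mechanism. It turns a robust mechanism into a robust one and multiplies its revenue by $\alpha$ under every distribution.

## 6. The Exact Cost of Ex-Post Incentive Compatibility

A seller can also simplify the problem by keeping the signal and strengthening the incentive constraints. A mechanism is *ex-post IC* if
$$v_\theta p_\theta(\omega)-x_\theta(\omega)\ge v_\theta p_{\theta'}(\omega)-x_{\theta'}(\omega)\qquad\text{for all }\theta,\theta',\omega.$$
Let $\mathrm{EP}$ be the optimal revenue under ex-post IC and interim IR. This is the benchmark in Theorem 4 of Albert et al. (2022).

**Theorem 5 (Ex-Post versus Bayesian IC).** *Let $n\ge2$. Every instance with $n$ types satisfies $\mathrm{OPT}\le(n-1)\,\mathrm{EP}$. The factor $n-1$ cannot be reduced, even for FSE instances with a binary signal.*

*Proof. Upper bound.* Consider the following ex-post IC mechanisms. After signal $\omega$, the seller draws a price from $\{0,v_1,\dots,v_n\}$, using a distribution that depends on $\omega$. She sells at that price if the reported valuation is at least as high. She also charges a fee $z(\omega)\in\mathbb R$ regardless of the report.

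Maximizing revenue over this class subject to interim IR is a feasible and bounded linear program. Let $\lambda_\theta\ge0$ be optimal multipliers for the IR constraints. The fees are unrestricted, so their coefficients in the Lagrangian vanish:
$$\sum_\theta\lambda_\theta\pi_\theta=\sum_\theta f_\theta\pi_\theta.\tag{4}$$
By strong duality,
$$\mathrm{EP}\ge\sum_\omega\max_{t\in\{0,v_1,\dots,v_n\}}\ \sum_{\theta:\,v_\theta\ge t}\pi_\theta(\omega)\big(f_\theta t+\lambda_\theta(v_\theta-t)\big).$$
Define
$$w_\theta(\omega)=f_\theta v_\theta\pi_\theta(\omega),\qquad G(\omega)=\sum_\theta\lambda_\theta v_\theta\pi_\theta(\omega),\qquad R(\omega)=\max\{G(\omega),w_1(\omega),\dots,w_n(\omega)\}.$$
The choices $t=0$ and $t=v_\theta$ show that $\mathrm{EP}\ge\sum_\omega R(\omega)$.

By (4), $\sum_\theta\lambda_\theta=\sum_\theta f_\theta$, so at least one type has $\lambda_\theta\ge f_\theta$. If two types do, then $\sum_\theta w_\theta\le G+(n-2)R\le(n-1)R$ at every signal. In that case even the full surplus is at most $(n-1)\mathrm{EP}$.

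Otherwise there is exactly one such type $a$. For $\theta\ne a$, put $\delta_\theta=f_\theta-\lambda_\theta\in(0,f_\theta]$. In any Bayesian mechanism, IR and the IC constraint toward $a$ imply that type $\theta\ne a$ contributes at most
$$f_\theta v_\theta-\delta_\theta\,\pi_\theta\cdot(v_\theta p_a-x_a)$$
to the revenue. Add these bounds to $f_a\pi_a\cdot x_a$. By (4), the terms in $x_a$ sum to $\lambda_a\pi_a\cdot x_a$, which is at most $\lambda_av_a\pi_a\cdot p_a$ by IR. Hence the revenue is at most
$$\sum_\omega\Big[(1-p_a(\omega))\sum_{\theta\ne a}w_\theta(\omega)+p_a(\omega)G(\omega)\Big]\le(n-1)\sum_\omega R(\omega).$$

*Lower bound.* The case $n=2$ is immediate, so let $n\ge3$ and $K>2$. Types $1$ and $2$ have valuation $1$ and weight $1/2$, with parameters $t_1=-1$ and $t_2=1$. Type $\theta\ge3$ has valuation $K^{\theta-2}$, weight $1/v_\theta$, and parameter $t_\theta=(v_n-v_\theta)/(v_n-1)$. Each type assigns probability $1/2+t_\theta/K$ to the first of two signals.

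Every type satisfies $v_\theta=v_n-(v_n-1)|t_\theta|$. The two payment vectors $v_n\mathbf 1\pm(v_n-1)t$ therefore establish the FSE condition, and $\mathrm{OPT}=n-1$.

In an ex-post IC mechanism, types $1$ and $2$ have the same utility $u(\omega)$ at each signal. Every belief is a mixture of $\pi_1$ and $\pi_2$, so interim IR gives $\pi_\theta\cdot u\ge0$ for all $\theta$. Adding $u(\omega)$ to every payment thus preserves ex-post IC and does not lower revenue. Afterward every type has nonnegative utility at every signal, since he can imitate type $1$.

At each signal we now have an ordinary IC and IR mechanism for one bidder, with weights $f_\theta\pi_\theta(\omega)\le(1/2+1/K)f_\theta$. It earns no more than the best posted price (Myerson 1981), which earns at most $(1/2+1/K)\,K/(K-1)$. Thus $\mathrm{EP}\le(K+2)/(K-1)$, which tends to $1$ as $K$ grows. □

## 7. Conclusion

How far an external signal can be compressed depends on what the mechanism uses it for. When the signal serves only to settle bets, linearly many bins suffice. When it also governs the allocation, the worst case requires $\Theta(\varphi^n/\sqrt n)$ bins, and any constant-factor guarantee still requires exponentially many. Binning therefore cannot serve as a general way to shrink the signal space in the method of Albert et al. (2022). This does not rule out algorithms that handle a large signal space by other means.

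The main gap in our results is the case of arbitrary instances with $b<8n$. There, with unrestricted valuations, we have the lower bound $\Omega(n/b+\sqrt{n/\log b})$ and no matching upper bound in general. For $b$ between $8n$ and $n^{1+o(1)}$, our bounds differ by a factor of at most $O(\sqrt{\log n})$. It would also be useful to know how hard it is to find a nearly best binning for a given instance, and how much structure such as affiliation reduces the number of bins.

## Appendix. Additional Proofs

### Additional Proof for Section 3

*Proof of Lemma 2.*

*Geometry.* Let $\nu_1,\dots,\nu_m$ be the inward unit normals of the chosen facets, and let $c_i$ lie in the relative interior of facet $i$. Choose $\zeta>0$ so that any $b$ vectors lying within distance $\zeta$ of $b$ distinct normals are linearly independent.

On the unit sphere, the continuous function
$$w\mapsto\langle w,c_i\rangle-\min_{a\in Q}\langle w,a\rangle$$
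is positive except at $\nu_i$. By compactness, there is $\kappa>0$ such that it is at least $2\kappa$ whenever $\|w-\nu_i\|\ge\zeta$, for every $i$.

Put $a_i=c_i-\delta\nu_i$ with $0<\delta\le\kappa$, and let $a_{m+1}$ be an interior point of $Q$. Consider the finite set formed by these points and the vertices of $Q$. For small $\delta$, every point of this set except $a_{m+1}$ is a vertex of its convex hull. Indeed, $a_i$ is the only point that violates the inequality of facet $i$. Also, a linear function that exposes a vertex of $Q$ strictly separates it from every $c_i$, since $d\ge2$, and hence from every $a_i$.

Let $\Delta$ be the diameter of the set, and put $C=\Delta/\kappa$.

*The instance.* Take $K\ge\max\{2,mC\}$. At each vertex of $Q$, place a type of valuation $1/K$ and weight $1$. At $a_i$, for $1\le i\le m+1$, place type $i$ with valuation $K^i$ and weight $K^{-i}$. There are $d+1$ signals, and a type located at $a$ has the belief
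$$\pi^a=\frac{\mathbf 1}{d+1}+\eta\,(a,-\mathbf 1^\top a).$$
Choose $\eta>0$ so small that all beliefs are positive and within total variation distance $1/K$ of one another.

The functions $a\mapsto\pi^a\cdot x$ are exactly the affine functions on $\mathbb R^d$. For type $m+1$, the constant $K^{m+1}$ meets the requirement of Definition 3. For any other type, take his valuation plus a large multiple of an affine function that vanishes at his point and is positive at all the others. The instance satisfies FSE, and so $\mathrm{OPT}\ge m+1$.

*Revenue after binning.* Fix a binning with at most $b$ bins. Its payment rules give a space of affine functions that has dimension at most $b$ and contains the constants. Their gradients form a subspace $W$ of dimension at most $b-1$. Let $J$ be the set of indices $i\le m$ for which $W$ contains a vector within $\zeta$ of $\nu_i$. By the choice of $\zeta$, we have $|J|\le b-1$.

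Take the lift of a Bayesian mechanism for this binning. Write $X_i(a)=\pi^a\cdot x_i$, $y_i=X_i(a_i)$, and $q_i=\pi^{a_i}\cdot p_i$. Let $u\ge0$ be the largest utility of a type at a vertex of $Q$. The IC constraints of these types give $X_i\ge-u$ on $Q$.

Suppose that $1\le i\le m$ and $i\notin J$, and let $w$ be the gradient of $X_i$. By the choice of $\kappa$ and $\delta$,
$$y_i+u\ge X_i(a_i)-\min_QX_i\ge\kappa\|w\|.$$
Since $y_i\le K^i$, it follows that
$$X_i(a_{i+1})\le y_i+C(y_i+u)\le(1+C)K^i+Cu.$$
The IC constraint of type $i+1$ toward type $i$ now gives
$$\frac{y_{i+1}}{K^{i+1}}\le q_{i+1}-q_i+\frac{2+C+Cu}K.$$
For $i\in J\cup\{0\}$, we use the IR bound $y_{i+1}/K^{i+1}\le q_{i+1}$ instead. Summing, types $1,\dots,m+1$ contribute at most
$$q_{m+1}+\sum_{i\in J}q_i+\frac{m(2+C+Cu)}K\le b+\frac{m(2+C)}K+u.$$
The types at the vertices of $Q$ contribute at most $h/K-u$. Hence
$$\mathrm{OPT}_b\le b+\frac{h+m(2+C)}K.$$
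The constant $C$ does not depend on $K$, so a large $K$ completes the proof. □

### Additional Proof for Section 5

*Proof of Lemma 4.* By the separating hyperplane theorem, it suffices to show that $\max_{z\in Z}\langle z,u\rangle\ge\alpha\|u\|_1$ for all $u\in\mathbb R^N$.

Suppose first that $b<1400N$. Take the first $N$ columns of a Sylvester–Hadamard matrix whose order lies in $[N,2N)$. Let $Z$ consist of the resulting rows and their negatives, so that $|Z|<4N$. The mean of $\langle z,u\rangle^2$ over the rows is $\|u\|_2^2$. Hence
$$\max_{z\in Z}\langle z,u\rangle\ge\|u\|_2\ge\|u\|_1/\sqrt N,$$
which suffices in this range.

Now suppose that $b\ge1400N$. Draw $T=700N$ independent uniform sign vectors $z^1,\dots,z^T$, and define the seminorm
$$F(u)=\frac1T\sum_j|\langle z^j,u\rangle|.$$
For a unit vector $u$, the variable $\langle z^j,u\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality then gives $1/\sqrt3\le\mathbb EF(u)\le1$.

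Changing the $k$th sign of one vector changes $F(u)$ by at most $2|u_k|/T$, and the squares of these bounds sum to $4/T$. The bounded differences inequality (McDiarmid 1989) therefore gives
$$\Pr\big[|F(u)-\mathbb EF(u)|\ge0.1\big]\le2\exp\Big(-\frac{2(0.1)^2}{4/T}\Big)=2e^{-3.5N}.$$
The unit sphere has a $1/5$-net of size at most $11^N$, and $2\cdot11^Ne^{-3.5N}<1$. We can thus fix the vectors so that $0.477\le F\le1.1$ on the net. By the triangle inequality, the maximum of $F$ on the sphere is at most $1.1/(1-1/5)=1.375$. Its minimum is then at least $0.477-1.375/5>1/5$. So $F(u)\ge\|u\|_2/5$ for all $u$.

Let $t=\lfloor\log_2(b/T)\rfloor$, so that $1\le t\le N$. Split the coordinates into $t$ blocks of size at most $2N/t$. Let $Z$ contain every vector obtained from some $z^j$ by negating a subset of the blocks. Then $|Z|\le T2^t\le b$. Writing $u_B$ for $u$ with the entries outside block $B$ set to zero,
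$$\max_{z\in Z}\langle z,u\rangle=\max_j\sum_B|\langle z^j,u_B\rangle|\ge\sum_BF(u_B)\ge\frac15\sum_B\|u_B\|_2\ge\frac15\sqrt{\frac t{2N}}\,\|u\|_1.$$
Since $\ln(b/N)\le8t$, the lemma follows. □
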